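# The optimal local rate of the single-loop augmented Lagrangian method under a bounded penalty

Claude

*Autonomous unpublished manuscript*

**Abstract** The Lagrangian method of Papadimitriou and Vũ alternates one primal and one dual gradient step, keeps the penalty below a cap, and relies on the choice of stepsizes. We determine how much stepsizes can achieve under such a cap. For equality constraints, exact gradients and any nondegenerate KKT point, we compute the infimum of the local linear rates over all capped schedules fixed in advance. It is given by a determinant of the primal step. Periodic schedules of positive stepsizes, which depend on the problem, approach it. For generic data and small primal steps, the threshold on the penalty is therefore set by the trace of the augmented Hessian, and positive definiteness is not needed. On replicated quadratic programs, the lower bound holds from almost every starting point for every stepsize rule that respects the caps, including line search.

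**Keywords** Augmented Lagrangian · Nonconvex optimization · Stepsize schedules · Lower bounds · Lower spectral radius

**Mathematics Subject Classification (2020)** 65K05 · 90C30 · 93D15 · 22E46

## 1 Introduction

Consider the smooth, possibly nonconvex program

$$\text{minimize } h(u)\quad\text{subject to } c(u)=0, \tag{1.1}$$

and its augmented Lagrangian $\mathcal L_\rho(u,\lambda)=h(u)+\langle\lambda\mid c(u)\rangle+\frac\rho2\|c(u)\|^2$. A single-loop augmented Lagrangian method (ALM) takes a descent step in $u$ with stepsize $t_k$, followed by an ascent step in $\lambda$ with stepsize $\sigma_k$. Such methods go back to Arrow, Hurwicz and Uzawa [4]. Their classical local theory makes the penalty $\rho$ large enough for $\mathcal L_\rho(\cdot,\lambda)$ to be strongly convex near the solution, and then uses small constant stepsizes [6].

Papadimitriou and Vũ [19] proceed differently. Their algorithm bounds the penalty from above, by $\rho_k<2/\|J_c(u_k)\|^2$. It also requires $\sigma_k\le\rho_k$ and selects $t_k$ by backtracking. They state subsequential convergence to a KKT point and an $\mathcal O(1/\sqrt k)$ rate, under hypotheses on the generated sequence. Since the penalty may now be too small to convexify the problem, two questions arise. Which KKT points can such an iteration reach if its stepsizes are chosen as well as possible? How fast can it reach them?

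**Contribution:** Fix caps $t_k\le\bar t$, $\sigma_k\le\bar\sigma$, $\rho_k\le\bar\rho$ and a nondegenerate KKT point of a problem with $K$ variables and $m$ constraints. Let $H_{\bar\rho}$ be the Hessian of $\mathcal L_{\bar\rho}$ in $u$ at that point. We define an explicit number $\delta$. For generic data with $\bar tH_{\bar\rho}\prec I$, it is

$$\delta=\det(I-\bar tH_{\bar\rho})^{1/(K+m)}.$$

- With exact gradients, no schedule fixed in advance has a local rate below $\min\{1,\delta\}$. Every rate in $]\delta,1[$ is attained by a periodic schedule of positive stepsizes (Theorem 1). This holds at every nondegenerate KKT point, generic or not.
- For generic data, $\operatorname{tr}H_{\bar\rho}>0$ suffices for local linear convergence, and this threshold is sharp as $\bar t\to0$ (Corollary 1). In Example 1, constant parameters need an arbitrarily large penalty while a periodic schedule needs none.
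- On replicated quadratic programs, the lower bound also applies, from almost every starting point, to rules that observe the iterates. On a generic quadratic program, such rules can converge without any penalty (Theorem 2).

The lower bound is a short volume argument, and most of the paper proves that it is sharp. The matching schedules depend on the Hessian and the Jacobian at the KKT point. We do not bound their periods or their transients.

**Structure:** Section 2 defines $\delta$ and collects facts on matrix semigroups. Section 3 specifies the method. Section 4 treats schedules fixed in advance, and Section 5 treats adaptive rules. Earlier work is discussed in Section 6.

## 2 Preliminaries

**Problem 1** Let $1\le m\le K$, and let $h\colon\mathbb R^K\to\mathbb R$ and $c\colon\mathbb R^K\to\mathbb R^m$ be of class $\mathcal C^2$. The problem is to approximate a KKT point $z^\star=(u^\star,\lambda^\star)$ of (1.1).

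**Notations.** Set $N=K+m$, $A=J_c(u^\star)$, $H=\nabla^2_{uu}\mathcal L_0(z^\star)$ and $H_\rho=H+\rho A^\top A$. We write $\operatorname{sr}(T)$ for the spectral radius, $\|T\|$ for the spectral norm, and $[B,T]=BT-TB$. Closures of sets of invertible matrices are taken in $GL_N(\mathbb R)$. A matrix is *elliptic* if it is similar to a real skew-symmetric matrix.

**Assumption 1** The point $z^\star$ is *nondegenerate*: the matrix $\begin{pmatrix}H&A^\top\\A&0\end{pmatrix}$ is invertible.

This assumption is in force throughout. It implies that $A$ is onto, and it is unchanged if $H$ is replaced by $H_\rho$. It holds at minimizers with linearly independent constraint gradients and second-order sufficiency, but it does not require $u^\star$ to be a minimizer.

**Definition 1** Decompose $\mathbb R^K=\bigoplus_iV_i$ orthogonally into minimal nonzero subspaces invariant under both $H$ and $A^\top A$. This is possible because both matrices are symmetric. Set $N_i=\dim V_i+\dim AV_i$. For $\bar t>0$ and $\bar\rho\ge0$, define

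$$\delta_i=\prod_{\eta}\max\{0,1-\bar t\eta\}^{1/N_i},\qquad \delta=\max_i\delta_i, \tag{2.1}$$

where $\eta$ runs over the eigenvalues of $H_{\bar\rho}|_{V_i}$, with multiplicity. The pair $(H,A)$ is *irreducible* if there is only one summand.

By the Jordan–Hölder theorem, $\delta$ does not depend on the decomposition. Irreducibility holds on an open dense set of pairs. It suffices that $H$ have simple eigenvalues and that $A^\top A$ have no zero entry in an eigenbasis of $H$.

The next two lemmas are standard tools of geometric control [13, 14, 15]. For a closed semigroup $\mathcal T\subset GL_N(\mathbb R)$ containing $I$, define its *cone* and its *edge* by

$$\mathfrak w=\{T\mid e^{sT}\in\mathcal T\text{ for all }s\ge0\},\qquad \mathfrak g=\mathfrak w\cap(-\mathfrak w).$$

**Lemma 1** *The following hold.*

(i) *$\mathfrak w$ is a closed convex cone, and $\mathfrak g$ is the Lie algebra of the closed group $\mathcal T\cap\mathcal T^{-1}$. For $B\in\mathfrak g$, we have $e^B\mathfrak we^{-B}=\mathfrak w$.*

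(ii) *If $\gamma(s)=I+s^nT+o(s^n)$ lies in $\mathcal T$ for small $s>0$, then $T\in\mathfrak w$.*

(iii) *Every elliptic element of $\mathfrak w$ lies in $\mathfrak g$.*

*Proof.* In (i), convexity follows from the Lie–Trotter formula, and the rest from the definitions. For (ii), note that $\gamma((s/k)^{1/n})^k\to e^{sT}$. For (iii), the closure of $\{e^{sT}\mid s\ge0\}$ is a compact subsemigroup of a group, hence a group. □

In particular, if a polynomial in $s$ lies in $\mathfrak w$ for all large $s$, so does its leading coefficient.

**Lemma 2** *Let $\phi\colon\mathbb R^d\to\mathbb R^{N\times N}$ be polynomial with $I\in\phi(\mathbb R^d)$. Let $\Omega\subset\mathbb R^d$ be nonempty and open, with $\phi(\Omega)\subset GL_N(\mathbb R)$. Set $\Phi_n(\theta)=\phi(\theta_1)\cdots\phi(\theta_n)$ and $\Sigma=\bigcup_n\Phi_n(\Omega^n)$. Suppose that the closure $\mathcal T$ of $\Sigma$ is a group.*

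*Then every compact $\mathcal C\subset\mathcal T$ admits an integer $n_0$ with the following property. Each $g\in\mathcal C$ equals $\Phi_n(\theta)$ for some $n\le n_0$ and some $\theta\in\Omega^n$ at which $\Phi_n\colon\Omega^n\to\mathcal T$ is a submersion.*

*Proof.* The Zariski closures of the sets $\Phi_n(\mathbb R^{dn})$ are irreducible. They increase with $n$, because $I\in\phi(\mathbb R^d)$. Hence they are eventually equal to one variety, which contains $\mathcal T$. The dimension of this variety is the generic rank of $\Phi_n$ for large $n$, and it is at least $\dim\mathcal T$.

Thus some $\Phi_n$ is a submersion on a nonempty open subset of $\Omega^n$. The image $O$ of that subset is open in $\mathcal T$. For $g\in\mathcal T$, the open set $gO^{-1}$ meets $\Sigma$. So the open sets $SO$, with $S\in\Sigma$, cover $\mathcal T$, and finitely many of them cover $\mathcal C$. □

We also use two classical results.

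**Lemma 3** (i) [8, Ch. I, §6.4] *If $\mathbb R^N$ is a direct sum of irreducible subspaces for a Lie algebra $\mathfrak l$ of matrices, then $[\mathfrak l,\mathfrak l]$ is semisimple and $\mathfrak l$ is the direct sum of $[\mathfrak l,\mathfrak l]$ and its center.*

(ii) [16, Chs. VI–VII] *A connected semisimple matrix Lie group $\mathcal G$ has a compact subgroup $\mathcal K$ and an abelian Lie subalgebra $\mathfrak a$ such that $\mathcal G=\mathcal K\exp(\mathfrak a)\mathcal K$. There are $w_1,\dots,w_q\in\mathcal K$ normalizing $\mathfrak a$ such that $\sum_jw_jBw_j^{-1}=0$ for all $B\in\mathfrak a$.*

In (ii), the $w_j$ represent the restricted Weyl group, which fixes no nonzero vector of $\mathfrak a$.

## 3 Algorithm

Fix $\bar t>0$, $\bar\sigma>0$ and $\bar\rho\ge0$. A schedule $(t_k,\sigma_k,\rho_k)_{k\in\mathbb N}$ is *admissible* if its terms lie in $]0,\bar t]\times\,]0,\bar\sigma]\times[0,\bar\rho]$.

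**Algorithm 1** Starting from $z_0=(u_0,\lambda_0)$, compute $z_k=(u_k,\lambda_k)$ by

$$u_{k+1}=u_k-t_k\nabla_u\mathcal L_{\rho_k}(u_k,\lambda_k),\qquad \lambda_{k+1}=\lambda_k+\sigma_kc(u_{k+1}). \tag{3.1}$$

These are the updates of [19, Algorithm 2] for one block of equality constraints and no set constraint. In that case every mini-batch gives the exact gradient. We keep the three caps and drop the other selection rules of [19].

**Definition 2** A schedule *attains the rate* $r\in\,]0,1[$ if there is a constant $C$ such that $\|z_k-z^\star\|\le Cr^k\|z_0-z^\star\|$ for all $k$ and all $z_0$ in a neighborhood of $z^\star$.

The derivative of step $k$ at $z^\star$ is

$$M_k=(I+\sigma_kY)(I+t_kX_{\rho_k}),\qquad X_\rho=\begin{pmatrix}-H_\rho&-A^\top\\0&0\end{pmatrix},\quad Y=\begin{pmatrix}0&0\\A&0\end{pmatrix}. \tag{3.2}$$

From now on $X=X_{\bar\rho}$. The eigenvalues of $X$ are real, $Y^2=0$, and $\Gamma=Y-X$ is symmetric and invertible.

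**Lemma 4** *The space $\mathbb R^N$ is the orthogonal sum of the subspaces $\widehat V_i=V_i\times AV_i$. Each is invariant under $Y$ and all $X_\rho$, and is irreducible under $\{X,Y\}$.*

*Proof.* The decomposition and the invariance hold because $A$ is onto and $V_i$ is invariant under $H$ and $A^\top A$.

Let $L\subset\widehat V_i$ be invariant under $X$ and $Y$. Set $U=\{u\mid(u,0)\in L\}$ and $\Lambda=\{\lambda\mid(0,\lambda)\in L\}$. Then $L=\Gamma L\subset XL+YL\subset U\times\Lambda$, so $L=U\times\Lambda$. Invariance gives $H_{\bar\rho}U\subset U$, $AU\subset\Lambda$ and $A^\top\Lambda\subset U$. By minimality, $U=V_i$ or $U=0$. In the first case $L=\widehat V_i$. In the second, $L=0$ because $A^\top$ is injective. □

## 4 Convergence Properties

The analysis has four steps.

(i) Dual steps preserve volume, so primal steps limit the rate (Lemma 5).

(ii) Products of positive steps can approximate a negative dual step (Lemma 6).

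(iii) Every short step can then be undone, up to a factor that commutes with all steps (Lemma 7 and Proposition 1).

(iv) A bounded number of extra steps spreads the volume contraction of long runs of primal steps evenly over the directions of each $\widehat V_i$ (Theorem 1).

### 4.1 Auxiliary Results

**Lemma 5** *Every admissible schedule satisfies $\|M_{k-1}\cdots M_0\|\ge\min\{1,\delta\}^k$ for $k\ge1$. This remains true for arbitrary real dual stepsizes.*

*Proof.* We may assume $\delta=\delta_i>0$. On $V_i$, we then have $I-t_kH_{\rho_k}\succeq I-t_kH_{\bar\rho}\succ0$. Concavity of the logarithm gives $1-t_k\eta\ge(1-\bar t\eta)^{t_k/\bar t}$ for each $\eta$ in (2.1). Since $I+\sigma_kY$ is unipotent,

$$\det\big(M_k|_{\widehat V_i}\big)=\det\big((I-t_kH_{\rho_k})|_{V_i}\big)\ge\delta^{N_it_k/\bar t}\ge\min\{1,\delta\}^{N_i}.$$

Multiply these inequalities and use $\|T\|^{N_i}\ge|\det T|$ on $\widehat V_i$. □

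Let $\mathcal A$ be the unital associative algebra generated by $X$ and $Y$. Let $\mathfrak z$ be its center, and set $\mathcal Z=\exp\mathfrak z$, a group that is open in $\mathfrak z$. Fix $t_*\in\,]0,\bar t]$ with $t_*\|X\|<1$. A *short step* is a matrix $(I+\sigma Y)(I+tX)$ with $0<t<t_*$ and $0<\sigma<\bar\sigma$. Let $\mathcal S$ be the semigroup generated by the short steps, and set

$$\mathcal T=\overline{\mathcal Z\mathcal S}.$$

Equivalently, $\mathcal T$ is the closed semigroup generated by $\mathcal Z$, the matrices $I+tX$ with $0\le t\le t_*$, and the matrices $I+\sigma Y$ with $\sigma\ge0$. It is connected. Its cone $\mathfrak w$ and edge $\mathfrak g$ satisfy $X,Y\in\mathfrak w\subset\mathcal A$ and $\mathfrak z\subset\mathfrak g$.

Write $T^\sharp=\Gamma^{-1}T^\top\Gamma$, and call $T$ *self-adjoint* if $T^\sharp=T$. The matrices $X=-\operatorname{diag}(I,0)\Gamma$ and $Y=\operatorname{diag}(0,I)\Gamma$ are self-adjoint. Since $\sharp$ reverses products, it preserves $\mathcal A$, $\mathcal Z$, $\mathcal T$, $\mathfrak w$ and $\mathfrak g$.

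For a nonzero singular value $a$ of $A$, let $\Pi_a$ be the orthogonal projection onto $\ker(A^\top A-a^2I)$. Set $Y_a(u,\lambda)=(0,A\Pi_au)$, so that $Y=\sum_aY_a$.

**Lemma 6** *Each $Y_a$ belongs to $\mathfrak g$.*

*Proof.* Split $X=X'+X''$, where $X'(u,\lambda)=(-A^\top\lambda,0)$ and $X''(u,\lambda)=(-H_{\bar\rho}u,0)$.

First consider the closed semigroup $\mathcal T'$ generated by the matrices $e^{\sigma Y}e^{tX'}=(I+\sigma Y)(I+tX')$ with $t,\sigma>0$. For $s>0$, the matrix $X'+sY$ is similar to the skew-symmetric matrix $\sqrt s(X'+Y)$. By Lemma 1, it lies in the edge of $\mathcal T'$. Hence so do $X'$ and $Y$, and $\mathcal T'$ is a group. Moreover,

$$[[Y,X'],Y_a]=-2a^2Y_a.$$

These eigenvalues are distinct, so each $Y_a$ lies in the Lie algebra of $\mathcal T'$.

For $\theta=(t_j,\sigma_j)_{j\le n}$ with positive entries, set

$$\Phi(\theta,\epsilon)=\prod_{j=1}^ne^{\sigma_jY}e^{t_j(X'+\epsilon X'')}.$$

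Let $\Psi(\theta,\epsilon)$ be the product of the same $2n$ factors in reverse order. Lemma 2 gives $n$ and $\theta^*$ such that $\Phi(\theta^*,0)=I$ and $\Phi(\cdot,0)$ is a submersion into $\mathcal T'$ at $\theta^*$. Fix $s\in\mathbb R$. There are then $\theta_\epsilon\to\theta^*$ with $\Phi(\theta_\epsilon,0)=I+\epsilon sY_a$. With $B=\partial_\epsilon\Phi(\theta^*,0)$, we obtain

$$\Phi(\theta_\epsilon,\epsilon)=I+\epsilon(sY_a+B)+o(\epsilon).$$

Conjugation by $R=\operatorname{diag}(I,-I)$ changes the signs of $X'$ and $Y$ and fixes $X''$. Therefore

$$\Psi(\theta^*,\epsilon)=R\,\Phi(\theta^*,-\epsilon)^{-1}R=I+\epsilon RBR+o(\epsilon),$$

and

$$\Phi(\theta_\epsilon,\epsilon)\Psi(\theta^*,\epsilon)=I+\epsilon(sY_a+B+RBR)+o(\epsilon). \tag{4.1}$$

The matrix $B+RBR$ is block diagonal.

For $\epsilon>0$, set $D=\operatorname{diag}(I,\epsilon I)$ and apply $T\mapsto D^{-1}TD$ to (4.1). The factors on the left become $e^{(\sigma_j/\epsilon)Y}$ and $e^{\epsilon t_jX}$, which lie in $\mathcal T$. On the right, the lower left block is divided by $\epsilon$ and the upper right block is multiplied by $\epsilon$. Letting $\epsilon\downarrow0$ gives $I+sY_a=e^{sY_a}\in\mathcal T$. □

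**Lemma 7** *For each $a$, there is an ideal $\mathfrak i_a$ of $\mathfrak g$ that contains $Y_a$ and satisfies $[T,\mathfrak i_a]\subset\mathfrak i_a$ for every self-adjoint $T\in\mathfrak w$.*

*Proof.* *Step 1: a grading.* Set $F=Y_a/a^2\in\mathfrak g$ and $W=[F,X]$. Direct calculation gives

$$F^2=0,\qquad FXF=-F,\qquad \Gamma F=\operatorname{diag}(\Pi_a,0). \tag{4.2}$$

Hence $F^\sharp=F$ and $W^\sharp=-W$. For every real $s$,

$$e^{sF}Xe^{-sF}=X+sW+s^2F\in\mathfrak w.$$

Subtracting $s^2F$ and letting $s\to\pm\infty$ shows that $W\in\mathfrak g$.

By (4.2), $FW=F$ and $WF=-F$. It follows that $W^3=-FXW-WXF=W$. Thus $\mathbb R^N=U_{-1}\oplus U_0\oplus U_1$, where $U_j=\ker(W-jI)$. The map $F$ vanishes on $U_{-1}\oplus U_0$ and sends $U_1$ into $U_{-1}$. Since

$$\dim U_1+\dim U_{-1}=\operatorname{rank}W\le2\operatorname{rank}F,$$

it is a bijection from $U_1$ to $U_{-1}$. Let $E$ be its inverse, extended by zero on $U_0\oplus U_1$.

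Say that $T$ has *weight* $n$ if $[W,T]=nT$. Every matrix is a sum $T=\sum_{n=-2}^2T_{(n)}$ of components of weight $n$, and

$$e^{sW}Te^{-sW}=\sum_ne^{ns}T_{(n)}. \tag{4.3}$$

The map $\sharp$ preserves weights. Since $W\in\mathfrak g$, the algebra $\mathfrak g$ is the sum of its weight spaces $\mathfrak g_n$.

The identity $FXF=-F$ gives $X_{(2)}=-E$, so $-E\in\mathfrak w$ by (4.3). The matrix $F-E\in\mathfrak w$ vanishes on $U_0$ and has square $-I$ on $U_{-1}\oplus U_1$. It is therefore elliptic, and $E\in\mathfrak g$.

*Step 2: an element $T\in\mathfrak w$ lies in $\mathfrak g$ if it has weight $\pm1$, or if it is self-adjoint and has weight $\pm2$.*

For weight $\pm1$, conjugation by $e^{\pi(F-E)}$ sends $T$ to $-T$.

For weight $-2$, write $T=FQ$ on $U_1$, with $Q\colon U_1\to U_1$. By (4.2), $(v,v')\mapsto v^\top\Gamma Fv'$ is an inner product on $U_1$. Since $T$ is self-adjoint, $Q$ is symmetric for this inner product, so it has a real eigenbasis. If $Qv=\mu v$, then $T+sF-E$ sends $v$ to $(\mu+s)Fv$ and $Fv$ to $-v$. For large $s$, this element of $\mathfrak w$ is elliptic. Hence $T\in\mathfrak g$.

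For weight $2$, conjugation by $e^{\pi(F-E)/2}$ sends $T$ to $-FTF$. This matrix is self-adjoint of weight $-2$, so the preceding case applies.

*Step 3: the ideal.* Let $T\in\mathfrak w$ be self-adjoint. Its components are self-adjoint. By (4.3), $T_{(\pm2)}\in\mathfrak w$, and Step 2 puts them in $\mathfrak g$. Subtracting them and repeating the argument gives $T_{(\pm1)}\in\mathfrak g$. Hence $T_{(0)}\in\mathfrak w$.

We claim that $[B,T_{(0)}]\in\mathfrak g_n$ whenever $B\in\mathfrak g_n$ and $n\ne0$. By linearity, we may assume $B^\sharp=\pm B$. No weight exceeds $2$ in absolute value, so for all real $s$,

$$e^{sB}T_{(0)}e^{-sB}=T_{(0)}+s[B,T_{(0)}]+\tfrac{s^2}2[B,[B,T_{(0)}]]\in\mathfrak w.$$

The double bracket lies in $\mathfrak w$, is self-adjoint, and is either zero or of weight $\pm2$. By Step 2, it lies in $\mathfrak g$. Subtracting the quadratic term and letting $s\to\pm\infty$ proves the claim.

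Let $\mathfrak i_a$ be the Lie algebra generated by the spaces $\mathfrak g_n$ with $n\ne0$. It contains $Y_a$ and $T-T_{(0)}$. Brackets with $\mathfrak g_0$ and with $T_{(0)}$ preserve its generating spaces. Hence it is an ideal of $\mathfrak g$, and $[T,\mathfrak i_a]\subset\mathfrak i_a$. □

**Proposition 1** *The semigroup $\mathcal T$ is a group of the form $\mathcal Z\mathcal G$, with $\mathcal G$ connected and semisimple. It contains every polynomial in $X$ whose eigenvalues are positive. For every compact $\mathcal C\subset\mathcal T$, there is $n_0$ such that each element of $\mathcal C$ is an element of $\mathcal Z$ times a product of at most $n_0$ short steps.*

*Proof.* Let $\mathfrak l$ be any Lie algebra with $X,Y\in\mathfrak l\subset\mathcal A$. Its center lies in $\mathfrak z$. By Lemmas 4 and 3(i),

$$[\mathfrak l,\mathfrak l]\text{ is semisimple and }\mathfrak l\subset[\mathfrak l,\mathfrak l]+\mathfrak z. \tag{4.4}$$

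The ideal $\mathfrak i=\mathfrak z+\sum_a\mathfrak i_a$ of $\mathfrak g$ contains $Y$. By Lemma 7, $\mathfrak l=\mathfrak i+\mathbb RX$ is a Lie algebra with $[\mathfrak l,\mathfrak l]\subset\mathfrak i$. So (4.4) gives $X\in\mathfrak i$. The same argument now applies to $\mathfrak i+\mathbb RT$ for any self-adjoint $T\in\mathfrak w$. Thus

$$T\in\mathfrak w\ \text{ and }\ T^\sharp=T\quad\Longrightarrow\quad T\in\mathfrak g. \tag{4.5}$$

Suppose that $X,\dots,X^{n-1}\in\mathfrak g$. For small $t>0$,

$$(I+tX)\exp\Big(\sum_{j=1}^{n-1}\frac{(-tX)^j}j\Big)=I-\frac{(-tX)^n}n+\mathcal O(t^{n+1})$$

lies in $\mathcal T$. Lemma 1(ii) and (4.5) give $X^n\in\mathfrak g$. By induction, and since $I\in\mathfrak z$, every real polynomial in $X$ lies in $\mathfrak g$.

A polynomial in $X$ with positive eigenvalues has a logarithm that is a real polynomial in $X$. It therefore lies in $\mathcal T\cap\mathcal T^{-1}$. This applies to $I+tX$ for $0\le t\le t_*$. All generators of $\mathcal T$ thus lie in $\mathcal T\cap\mathcal T^{-1}$, and $\mathcal T$ is a connected Lie group. Applying (4.4) to $\mathfrak g$ gives $\mathcal T=\mathcal Z\mathcal G$.

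The last assertion is Lemma 2 for $\phi(\zeta,t,\sigma)=\zeta(I+\sigma Y)(I+tX)$ and $\Omega=\mathcal Z\times\,]0,t_*[\,\times\,]0,\bar\sigma[$. □

### 4.2 Main Theorem

**Theorem 1** *Consider Algorithm 1 at a nondegenerate KKT point of Problem 1, and let $\delta$ be given by (2.1).*

(i) *For every admissible schedule that does not depend on $z_0$, and every $k\ge1$,*

$$\limsup_{z_0\to z^\star}\frac{\|z_k-z^\star\|}{\|z_0-z^\star\|}\ge\min\{1,\delta\}^k.$$

*In particular, no such schedule attains a rate $r<\min\{1,\delta\}$.*

(ii) *If $\delta<r<1$, some admissible periodic schedule with $\rho_k\equiv\bar\rho$ attains the rate $r$.*

*Proof.* (i): The left side equals $\|M_{k-1}\cdots M_0\|$, so Lemma 5 applies.

(ii): We first allow zero dual stepsizes. Fix $r_1\in\,]\delta,r[$. For each $i$ with $\delta_i=0$, choose $\tau_i\in\,]0,\bar t]$ such that $I+\tau_iX$ is singular on $\widehat V_i$. Consider

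$$S=(I+\bar tX)^{2p}\prod_{i:\,\delta_i=0}(I+\tau_iX)^2,$$

and let $\ell$ be its number of primal steps. For large $p$,

$$\big|\det(S|_{\widehat V_i})\big|<r_1^{\ell N_i}\quad\text{for every }i. \tag{4.6}$$

Indeed, the left side is zero if $\delta_i=0$, and is a constant times $\delta_i^{2pN_i}$ otherwise. Decrease the stepsizes slightly, keeping them in equal pairs, so that $S$ is invertible and (4.6) still holds. Then $S$ has positive eigenvalues, and $S\in\mathcal T$ by Proposition 1.

Take $\mathcal K$, $\mathfrak a$ and $w_1,\dots,w_q$ from Lemma 3(ii). For $n\ge1$, write $S^n=\zeta g_1e^Bg_2$ with $\zeta\in\mathcal Z$, $g_1,g_2\in\mathcal K$ and $B\in\mathfrak a$. Then

$$\prod_{j=1}^q(w_jg_1^{-1})\,S^n\,(g_2^{-1}w_j^{-1})=\zeta^q\exp\Big(\sum_{j=1}^qw_jBw_j^{-1}\Big)=\zeta^q. \tag{4.7}$$

The $2q$ factors in parentheses on the left lie in the compact set $\mathcal K$. By Proposition 1, each is an element of $\mathcal Z$ times a product of at most $n_0$ short steps, with $n_0$ independent of $n$. Removing these central factors from (4.7) leaves a product $T_n\in\mathcal Z$ of $\ell_n\le nq\ell+2qn_0$ steps.

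The matrix $T_n$ commutes with $X$ and $Y$. By Lemma 4, its minimal polynomial on $\widehat V_i$ is irreducible over $\mathbb R$. All its eigenvalues on $\widehat V_i$ therefore have the same modulus. A short step has determinant in $]0,2^{N_i}]$ on $\widehat V_i$, so (4.6) gives

$$\operatorname{sr}(T_n)=\max_i\big|\det(T_n|_{\widehat V_i})\big|^{1/N_i}\le2^{2qn_0}r_1^{nq\ell}.$$

For large $n$, this is less than $r^{\ell_n}$. Fix such an $n$. By continuity of the spectral radius, the strict inequality survives when the zero dual stepsizes are replaced by small positive ones.

Repeat the resulting $\ell_n$ steps periodically. The map over one period is $\mathcal C^1$ and fixes $z^\star$. Its derivative there has spectral radius below $r^{\ell_n}$. In a suitable norm, it therefore contracts a ball around $z^\star$ by the factor $r^{\ell_n}$. The finitely many intermediate maps are locally Lipschitz, so the schedule attains the rate $r$. □

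The number $\delta$ does not involve the dual cap $\bar\sigma$. For irreducible pairs and $\bar\rho=0$, it does not involve the singular values of $A$ either.

*Remark 1* Suppose that inequality constraints are added, that strict complementarity holds, that all $\rho_k$ are positive, and that $\bar\sigma=\bar\rho$. Near $z^\star$, the updates (3.15) and (3.20) of [19] treat an active inequality as an equality. An inactive one drops out of the primal step, and its multiplier is multiplied by $1-\sigma_k/\rho_k$. One initial step with $\sigma_0=\rho_0$ sets that multiplier to zero. Theorem 1 thus holds with $A$ the Jacobian of the active constraints, the schedule being periodic after the first step.

### 4.3 Convergence to KKT points

Theorem 1 says that a schedule fixed in advance can attain some linear rate exactly when $\delta<1$. For small primal steps, this becomes a condition on the trace.

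**Corollary 1** *Let $(H,A)$ be irreducible, and set $\rho_{\rm tr}=-\operatorname{tr}H/\operatorname{tr}(A^\top A)$.*

(i) *If $\bar\rho>\rho_{\rm tr}$, then for all $\bar t,\bar\sigma>0$ some admissible periodic schedule attains a linear rate.*

(ii) *If $\bar\rho<\rho_{\rm tr}$ and $\bar t$ is small enough, no admissible schedule fixed in advance attains a linear rate.*

(iii) *If $H_{\bar\rho}$ has an eigenvalue at least $1/\bar t$, every rate $r\in\,]0,1[$ is attained by some admissible periodic schedule.*

*Proof.* For (i), the inequality $\max\{0,1-x\}\le e^{-x}$ gives $\delta\le\exp(-\bar t\operatorname{tr}H_{\bar\rho}/N)<1$. For (ii), $\delta^N=1-\bar t\operatorname{tr}H_{\bar\rho}+\mathcal O(\bar t^2)>1$. In (iii), $\delta=0$. □

The periodic schedules tolerate sampling errors. The next statement covers batch sizes $\mathtt m_k$ that are a large multiple of $(k+1)^{1+\varepsilon}$, the growth used in [19].

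**Corollary 2** *Let $\delta<1$, and use a schedule from Theorem 1(ii). Suppose that the gradient in (3.1) carries an error $e_k$ with $\mathbf E\|e_k\|^2\le v/\mathtt m_k$. There is a constant $C$, independent of $v$ and $(\mathtt m_k)$, such that for $z_0$ near $z^\star$,*

$$\operatorname{Prob}(z_k\to z^\star)\ge1-Cv\sum_k\mathtt m_k^{-1}.$$

*Proof.* Use the norm from the proof of Theorem 1 and a small ball around $z^\star$. For small errors, one period multiplies the distance to $z^\star$ by at most a fixed factor below one. It then adds at most a constant times the largest error in that period.

Hence there is $\eta>0$ such that, on the event $\sum_k\|e_k\|^2\le\eta^2$, each period ends in the ball. On this event $e_k\to0$, so $z_k\to z^\star$. Markov's inequality gives the result with $C=\eta^{-2}$. □

Constant parameters can require a much larger penalty.

**Example 1** Let $\gamma\ge2$, $h(u)=\frac\gamma2(u_2^2-u_1^2)+u_1u_2$, $c(u)=u_1$ and $\bar t=1/(2\gamma)$. The origin is the unique constrained minimizer, and $(H,A)$ is irreducible. For $\bar\rho=0$, we have $\delta^3=\frac34-\frac1{4\gamma^2}$. So a periodic schedule attains the rate $0.91$ with no penalty, for every $\gamma$ and $\bar\sigma$.

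Now take constant parameters $0<t\le\bar t$, $\sigma>0$ and $\rho\le\gamma-1$. The characteristic polynomial of (3.2) is

$$\chi(x)=(x-1+t\gamma)\big[(x-1)^2+t(\rho-\gamma)(x-1)+t\sigma x\big]-t^2(x-1).$$

The product of its roots is

$$-\chi(0)=(1+t(\gamma-\rho))(1-t\gamma)-t^2>1-t\gamma>0.$$

Since $\chi(1-t\gamma)=t^3\gamma>0$, one root lies in $]0,1-t\gamma[$. The other two have product greater than one, so the origin is unstable. Constant admissible parameters therefore need $\rho>\gamma-1$.

## 5 Iteration Complexity

A line search chooses its stepsizes after observing the iterates, so Theorem 1(i) does not apply to it directly. We now allow any such dependence.

In this section, $h$ is quadratic and $c$ is affine. Then $z_{k+1}-z^\star=M_k(z_k-z^\star)$. The *replicated problem* is to minimize $\sum_{j=1}^Nh(u^j)$ subject to $c(u^j)=0$ for all $j$. It has the same Lipschitz constants and the same $\delta$. Arrange the errors of its $N$ copies as the columns of a matrix $Z_k\in\mathbb R^{N\times N}$.

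**Theorem 2** *Let $h$ be quadratic, let $c$ be affine, and let Assumption 1 hold.*

(i) *On the replicated problem, suppose that $Z_0$ is invertible, as it is for almost every starting point. Then every admissible schedule, however it is chosen, satisfies*

$$\|Z_k\|\ge\|Z_0^{-1}\|^{-1}\min\{1,\delta\}^k\qquad(k\ge1).$$

*If $\delta\ge1$, no subsequence converges to the KKT point. If $0<\delta<1$, reaching $\|Z_k\|\le\varepsilon$ takes at least $\log(1/\varepsilon)/\log(1/\delta)-\mathcal O(1)$ iterations, and the leading constant is sharp.*

(ii) *On the original problem, suppose that $(H,A)$ is irreducible and that $AA^\top$ has a simple eigenvalue. Then, for any caps, including $\bar\rho=0$, there are $C$ and $r<1$ such that every $z_0$ has an admissible schedule with $\|z_k-z^\star\|\le Cr^k\|z_0-z^\star\|$.*

*Proof.* (i): We have $M_{k-1}\cdots M_0=Z_kZ_0^{-1}$. Apply Lemma 5 to the schedule that was actually used. Sharpness follows from Theorem 1(ii), whose estimate is global for a linear iteration.

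(ii): Some $Y_a$ has rank one, say $Y_a=xy^\top$. An element of $\mathfrak z$ commutes with $Y_a$, so it has the real eigenvector $x$. By Lemma 4, it is scalar. Thus $\mathcal Z$ consists of the positive scalars.

Let $z\ne0$. For $g\in\mathcal T$, the subspace $\mathfrak gz$ contains

$$gY_ag^{-1}z=(y^\top g^{-1}z)\,gx.$$

The function $g\mapsto y^\top g^{-1}z$ is analytic on the connected group $\mathcal T$. By irreducibility it is not identically zero, so it is nonzero on a dense set. Hence $\mathfrak gz$ contains $\mathcal Tx$, which spans $\mathbb R^N$. All orbits in the connected set $\mathbb R^N\setminus\{0\}$ are therefore open, and $\mathcal T$ is transitive on that set.

The orbit maps are open and the unit sphere is compact. So some compact subset of $\mathcal T$ contains, for any two unit vectors, an element sending the first to the second. By Proposition 1, any ray can be sent to any other by at most $n_0$ short steps. All such products have norm at most some $C_0$.

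The matrices $I+\sigma Y$, with $\sigma>0$, lie in the closure of $\mathcal S$ and have unbounded inverses. Choose $S\in\mathcal S$ and a unit vector $v$ with $\|Sv\|\le1/(2C_0)$. Send the current error to the ray of $v$, and then apply $S$. This at least halves the error in a bounded number of steps. Repeating the procedure proves the claim. □

The next example applies the same volume argument to the penalty cap of [19].

**Example 2** Minimize $\frac12u_3^2-u_1^2-u_2^2$ subject to $u_1=u_2=0$. The origin is the only KKT point and is the global constrained minimizer. The Jacobian is constant with orthonormal rows, so Step 1 of [19, Algorithm 2] forces $\rho_k<2$.

One iteration multiplies $u_1\lambda_2-u_2\lambda_1$ by $1+t_k(2-\rho_k)\ge1$. From almost every starting point, no subsequence converges to the KKT point, whatever line search is used. The hypotheses that [19, Corollary 3] places on the generated sequence therefore cannot be secured here by a better stepsize rule.

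## 6 Comparison and Related Work

The classical local analysis of Lagrangian gradient methods assumes $H_\rho\succ0$ [6]. A large penalty also enters the recent local analysis of Curtis, Guo and Robinson [11]. Li, Deng, Hu and Cui [17] work with a constant penalty, but add regularization and acceleration to the iteration. Here the iteration (3.1) is left unchanged. Table 1 summarizes the results for this iteration. The bound of [19] is global and conditional, whereas Theorem 1 is local.

**Table 1** Penalty requirements and rates for the single-loop ALM

| Source | Stepsizes | Condition | Conclusion |
|---|---|---|---|
| Classical, cf. [6] | Small constants | $H_\rho\succ0$ suffices | Local linear rate |
| [19] | Backtracking | Capped penalty, hypotheses on the iterates | Residual $\mathcal O(1/\sqrt k)$ |
| Theorem 1 | Fixed in advance | Linear rate if and only if $\delta<1$ | Infimum of local rates is $\delta$ |
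| Theorem 2(i) | Any admissible rule | Replicated quadratic, almost every start | Same threshold and rate |
| Theorem 2(ii) | Chosen from the iterates | Generic quadratic | Linear rate with $\rho=0$ |

Time-varying stepsizes are known to accelerate gradient descent [2, 12]. Shugart and Altschuler [20] make simultaneous gradient descent-ascent converge on convex-concave problems by using negative stepsizes. Our stepsizes are positive and bounded, and Lemma 6 recovers negative dual steps from them. Volume preservation by alternating steps in bilinear games appears in [5].

The closest ideas come from control theory. Choosing the dual stepsize is a case of Brockett's problem of stabilization by time-varying output feedback [9]. Aeyels and Willems [1] assign poles by periodic feedback for single-input single-output systems, with gains of either sign. In (3.1), one bounded positive gain serves all $m$ constraints.

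Trace criteria are known for stabilization by vibration [18], by noise [3] and by rotation [10]. Identity (4.7) uses the same averaging principle. Those works design the perturbation that mixes the directions, whereas here it must be generated by the two given matrices $X$ and $Y$. Enlarging the cone $\mathfrak w$ by conjugations and limits is the technique of Jurdjevic and Kupka [14]. The self-adjointness of $X$ and $Y$ for the KKT matrix allows us to complete that process without a genericity assumption.

Finally, $\min\{1,\delta\}$ is the lower spectral radius of the family (3.2). For general families, this quantity cannot be approximated algorithmically [21]. Bochi and Morris [7] show that, in the absence of a dominated splitting, small perturbations of a compact family of invertible matrices bring it arbitrarily close to the determinant bound. Theorem 1 needs no perturbation of the family. To our knowledge, neither formula (2.1) nor the resulting penalty threshold was known for Lagrangian methods.
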